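# Matching bounds for sequencing on precedence forests under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dose, Furini and Locatelli compute the closure layers of an arbitrarily oriented precedence forest in $O(n\log n)$ time. On in-trees and out-trees, the same time suffices to refine the layers into a sequence of minimum total weighted completion time. We study the cost of this refinement on general forests. For $n$ vertices with unit weights and 0/1 profits, we give an exact algorithm running in time $2^{O(n^{2/3})}$. For arbitrary positive weights and nonnegative profits, we give a $(1+\varepsilon)$-approximation running in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial. Both algorithms extend to any fixed treewidth. Our main result is that neither exponent, $2/3$ or $1/2$, can be lowered, even on trees, unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$. We also prove, with no complexity assumption, that the same two exponents give the worst-case number of partial sequences that must be stored for a cluster whose exterior is unknown.

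## 1 Introduction

We consider the step that follows the parametric *Maximum Closure Problem* in its scheduling applications, namely ordering the vertices inside each closure layer. We begin with the definitions.

Let $G=(V,A)$ be a directed acyclic graph with $n$ vertices. An arc $(i,j)$ means that $i$ *requires* $j$. A set is *closed* if it contains every vertex required by one of its members. Each vertex $v$ has an integer profit $p_v\ge0$ and an integer weight $w_v>0$. We write $P(S)$ and $W(S)$ for the totals over a set $S$, and call $P(S)/W(S)$ its *ratio*. We put $P=P(V)$ and $W=W(V)$, and assume $P\ge1$.

The first *closure layer* is the largest closed set of maximum ratio. The others are obtained by deleting it and repeating. The layers describe a maximizer of $P(S)-\lambda W(S)$ over closed sets for every $\lambda$. The Rake-and-Compress algorithm (`RaC`) of Dose, Furini and Locatelli [11] computes them in $O(n\log n)$ time on a *directed forest*, that is, a forest with arbitrarily oriented arcs.

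A sequence $\pi$ of the vertices is *feasible* if all its prefixes are closed. Let $C_v$ be the weight of the prefix ending at $v$. The *Sequencing Problem* asks for a feasible sequence minimizing

$$Z(\pi)=\sum_v p_vC_v=\sum_v p_vw_v+\sum_{u\text{ before }v}w_up_v. \tag{1}$$

We denote the minimum by OPT. This is the scheduling problem $1|\mathrm{prec}|\sum w_jC_j$. We keep the letters of [11], so our weights are the processing times and our profits are the priorities. A *unit instance* has $w_v=1$ and $p_v\in\{0,1\}$ for all $v$.

The two problems are linked by a classical result.

**Proposition 1** (Sidney [21]; see also [17]). *Some optimal sequence lists the closure layers one after the other, in their order.*

Our running-time lower bounds use the *Satisfiability Hypothesis* of Stearns and Hunt [24], in the following form.

**SH.** *For no $\delta>0$ can satisfiability of 3-CNF formulas with $m$ clauses be decided in time $2^{O(m^{1-\delta})}$.*

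We avoid the stronger Exponential Time Hypothesis, since a $2^{o(n)}$-time algorithm for 3-SAT has been announced (see the references of [14]). A bound of that form does not by itself contradict SH.

### 1.1 Related work

Horn [13] and Adolphson and Hu [1] solve the Sequencing Problem on rooted trees, the latter in $O(n\log n)$ time, by the same aggregation of vertices that produces the layers. Lawler [16] extends this bound to series-parallel orders and proves the general problem NP-hard. It remains polynomial for orders of dimension two [2, 9], whereas directed trees can have dimension three [25]. On interval orders it is NP-hard [3] and has a polynomial-time approximation scheme [22]. On any graph, every feasible sequence that respects the layers is a 2-approximation [7, 17]. A survey is given in [19]. We know of no published result determining the exponents of the exact or approximate problem on directed forests.

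We use several known ideas. Writing the cost of a ratio-ordered schedule as a positive semidefinite form is due to Skutella [23], and our inner product is that of Cole et al. [8]. Replacing jobs by chains of 0/1 jobs follows Woeginger [26]. The exponent $2/3$ is familiar from convex lattice polygons [4, 15], and the exponent $1/2$ from the metric entropy of convex functions [6]. Our algorithms adopt the bottom-up treatment of clusters used in `RaC`.

### 1.2 Statement of contributions

Since `RaC` brings the computation of layers on general forests down to the time known for rooted trees, one may hope to do the same for sequencing. The following table shows how far this can go. Here $\delta>0$ is an arbitrarily small constant, and polynomial factors are omitted.

| Task | Achieved on forests and for fixed treewidth | Impossible under SH, even on unit trees |
|---|---|---|
| Exact solution | $2^{O((PW)^{1/3})}$, hence $2^{O(n^{2/3})}$ on unit instances | $2^{O(n^{2/3-\delta})}$ |
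| $(1+\varepsilon)$-approximation | $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ | $n^{O(\varepsilon^{-1/2+\delta})}$ |

Both lower bounds come from one reduction, given in Section 3. It implies strong NP-hardness, but what matters here is its size. A bounded-occurrence formula with $m$ clauses becomes a unit tree with only $O(m^{3/2})$ vertices, and each unsatisfied clause adds at least a constant to the cost. Section 4 gives the algorithms.

Section 5 contains an unconditional counterpart. In the worst case, a cluster with one boundary vertex needs a table of $2^{\Theta((PW)^{1/3})}$ sequences to preserve optimality for every exterior. To preserve it within an additive error $\varepsilon PW$, it needs $2^{\Theta(\varepsilon^{-1/2})}$ sequences.

## 2 Basic properties of sequences

The facts in this section are essentially classical. We prove them in the form needed later, allowing profits of either sign.

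Formula (1) defines $Z$ for a sequence of any subset of $V$. The *cross cost* of two disjoint sets is the sum of the terms $w_up_v$ in (1) with one vertex in each set. A *block* is a sequence in which no nonempty prefix has a larger ratio than the whole.

The *layers of a sequence* are the closure layers of the path in which each vertex requires the previous one. They are blocks of strictly decreasing ratio. The layers of ratio above $\lambda$, with or without a layer of ratio exactly $\lambda$, form a prefix maximizing $P(Q)-\lambda W(Q)$.

**Observation 1.** *Let $\lambda>\lambda'$. If $Q$ and $Q'$ maximize $P-\lambda W$ and $P-\lambda'W$, respectively, over the same family of prefixes of a sequence, then $Q\subseteq Q'$.*

Indeed, adding the two optimality inequalities gives $(\lambda-\lambda')(W(Q')-W(Q))\ge0$.

**Lemma 1.** *Let a block $B$ be interleaved with a sequence $\tau$, and let $Q_v$ be the prefix of $\tau$ placed before $v\in B$. The cross cost of $B$ and $\tau$ is at least $\min_{v\in B}\kappa_B(Q_v)$, where*

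$$\kappa_B(Q)=P(B)W(Q)+W(B)P(\tau\setminus Q)$$

*is the cross cost of placing all of $B$ immediately after $Q$.*

*Proof.* Let $\lambda$ be the ratio of $B$. The numbers $p_v-\lambda w_v$ have total zero and nonnegative suffix sums, and $W(Q_v)$ is nondecreasing along $B$. Summation by parts gives $\sum_v(p_v-\lambda w_v)W(Q_v)\ge0$. Hence

$$\sum_{v\in B}\big(p_vW(Q_v)+w_vP(\tau\setminus Q_v)\big)\ \ge\ \sum_{v\in B}\frac{w_v}{W(B)}\,\kappa_B(Q_v).\qquad\square$$

A *greedy merge* of disjoint sequences lists all their layers by nonincreasing ratio.

**Lemma 2.** *Among all interleavings of given sequences, a greedy merge minimizes $Z$. For every $\lambda$, it also maximizes the largest value of $P(Q)-\lambda W(Q)$ over prefixes $Q$.*

*Proof.* In a greedy merge, each layer $B$ of one sequence follows a prefix of any other sequence that minimizes $\kappa_B$. By Lemma 1, the cross cost of every pair of sequences is therefore minimum. For the second claim, a prefix of an interleaving is a union of prefixes of the given sequences. The layers of ratio above $\lambda$ form a best prefix in each of them, and together they form a prefix of the greedy merge. $\square$

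## 3 Lower bounds for the Sequencing Problem on directed trees

### 3.1 Notation and definitions

Fix $r\ge2$. Constants in this section may depend on $r$. An *exact cover instance* has disjoint classes $U_1,\dots,U_r$ of $N\ge10r$ elements each. It also has a family $\mathcal E$ of at most $7N$ *tuples*, each containing one element of every class. For $S\subseteq\mathcal E$, let $\nu_x$ be the number of tuples of $S$ containing $x$. The *defect* $\operatorname{def}(S)$ is the number of elements with $\nu_x\ne1$. An *exact cover* is a subfamily of defect zero.

We describe our trees by signed *gains* $q_v$, and set $p_v=q_v+2w_v$. Replacing profits by gains changes the cost of every sequence by the same amount, $W^2+\sum_v w_v^2$. We may therefore compute with gains.

A *piece* is a vertex of positive gain, and its *slope* is $w_v/q_v$.

**Definition 1.** A *mass function* is a finitely supported map $f:(0,\infty)\to\mathbb Z$ with $\beta f(\beta)\in\mathbb Z$ for all $\beta$. Its *tail* is $\bar f(y)=\sum_{\beta>y}f(\beta)$. We put

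$$\langle f,f'\rangle=\int_0^\infty\bar f(y)\,\bar f'(y)\,dy=\sum_{\beta,\beta'}f(\beta)f'(\beta')\min(\beta,\beta'),$$

where $\bar f'$ denotes the tail of $f'$. This number is an integer.

A nonnegative $f$ describes a set of pieces, one of gain $f(\beta)$ and weight $\beta f(\beta)$ for each $\beta$ in its support. Their total gain is $\bar f(0)$ and their total weight is $\int\bar f$. Conversely, any set of pieces has a mass function $f$, obtained by adding the gains at each slope. By (1), listing these pieces by nondecreasing slope costs

$$\tfrac12\|f\|^2+\tfrac12\sum_v q_vw_v. \tag{2}$$

### 3.2 Construction of the tree

Each tuple will be a path that either stays together or releases its pieces into a common pool. By (2), the cost of the pool is a squared norm. We tune the pieces so that all linear terms cancel, leaving the squared distance from an exact cover. The difficulty is to do this exactly with numbers of size $O(\sqrt N)$.

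Put $R=\lceil3\sqrt N\rceil$, so that $9N\le R^2\le16N$. Let

$$(d_1,\dots,d_7)=(R^3,R^2,1,0,0,0,0).$$

**Lemma 3.** *Every integer $T\in[3,4R^4]$ equals $\sum_{l=1}^7(d_lz_l+2z_l^2)$ for some integers $0\le z_l\le4R$.*

*Proof.* Take the largest $z_1\ge0$ with $R^3z_1+2z_1^2\le T-3$. Then $z_1\le4R$, and the remainder is less than $R^3+16R+2\le4R^3$. Take the largest $z_2\ge0$ such that $R^2z_2+2z_2^2$ fits in this remainder. Then $z_2\le4R$, and the new remainder $T'$ is less than $R^2+16R+2\le7R^2$. Choose $z_3\in\{0,1\}$ so that $T'+3-3z_3$ is even. Half of this number lies in $[0,4R^2]$ and, by Lagrange's theorem, equals $z_4^2+\dots+z_7^2$. $\square$

**Slopes.** Class $U_k$ owns the 44 consecutive integers starting at $o_k=44(k-1)+1$. The interval between the first two identifies the elements of the class. The other 42 integers form seven groups of six consecutive integers, used for tuning. Let $f_0$ have mass $10R$ at each of $1,\dots,44r$. Its total gain is $h=440rR$, and $h\le R^4$ because $N\ge10r$.

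**Identifiers.** At least half of the pairs in $\{1,\dots,R\}^2$ are coprime, since the inverse squares of the primes sum to less than $1/2$. Thus $(0,1)$ contains at least $R^2/4-1\ge N$ fractions with denominator at most $R$. Assign distinct such fractions to the elements of each class. Multiplying by a power of two, write the fraction of $x$ as $u_x/v_x$, with $u_x,v_x$ even and $R<v_x\le2R$.

For $x\in U_k$, put $\beta_x=o_k+u_x/v_x$. Let $\iota_x$ have masses

$$-(v_x-u_x),\quad v_x,\quad -u_x\qquad\text{at}\qquad o_k,\quad\beta_x,\quad o_k+1.$$

Its tail vanishes outside $[o_k,o_k+1)$, has integral zero, and is at most $2R$ in absolute value. In particular, $\iota_x$ is orthogonal to every mass function supported on the integers.

**Tuning functions.** Let $\psi_{k,l}$ have masses $(1,-2,1,-1,2,-1)$ on the $l$-th group of class $k$. Its tail takes the values $-1,1,0,1,-1$ on the five unit intervals of the group and vanishes elsewhere. Hence $\|\psi_{k,l}\|^2=4$, and $\psi_{k,l}$ is orthogonal to the other tuning functions and to all $\iota_x$. For $f$ supported on the integers, $\langle f,\psi_{k,l}\rangle$ is the mass of $f$ at the fifth integer of the group minus its mass at the second.

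Let $g$ have mass $d_l$ at the second integer of the $l$-th group of every class. Define the *target*

$$f^*=2Nf_0+g+\sum_x\iota_x.$$

Then

$$\langle f_0,\iota_x\rangle=\langle f_0,\psi_{k,l}\rangle=0,\qquad\langle f^*,\psi_{k,l}\rangle=-d_l. \tag{3}$$

**Choice of the coefficients.** Put

$$E_0=\langle f^*,f_0\rangle-\tfrac12\|f_0\|^2,\qquad \xi_x=\langle f^*,\iota_x\rangle-\tfrac12\|\iota_x\|^2.$$

These are integers, since $f_0/2$ and $\iota_x/2$ are mass functions. We have $0\le E_0=O(R^4)$. Only the $N$ identifiers of the class of $x$ contribute to $\langle f^*,\iota_x\rangle$, so $|\xi_x|\le4NR^2\le R^4$.

Since $h\le R^4$, we can choose integers $T_1,\dots,T_r\in[2R^4,3R^4]$ such that $E=E_0-\sum_kT_k$ is divisible by $h$. For $x\in U_k$, apply Lemma 3 to $\xi_x+T_k\in[R^4,4R^4]$, obtaining $z_{x,1},\dots,z_{x,7}$. Define

$$\chi_x=\iota_x+\sum_lz_{x,l}\psi_{k,l},\qquad f_e=f_0+\sum_{x\in e}\chi_x\quad(e\in\mathcal E),\qquad f_c=f^*-Nf_0-\sum_x\chi_x.$$

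**Proposition 2.** *The functions $f_e$ and $f_c$ are nonnegative. Every $f_e$ has total gain $h$ and the same total weight as $f_0$, and*

$$\langle f^*,f_e\rangle-\tfrac12\|f_e\|^2=E. \tag{4}$$

*Proof.* Among the integers, $\chi_x$ is supported on those owned by the class of $x$, and its masses there are at most $8R$ in absolute value. Its only other mass is $v_x>0$. This gives $f_e\ge0$. The identifiers cancel in $f_c$, which equals $Nf_0+g$ minus the tuning terms. These remove at most $8RN$ at each integer, so $f_c\ge0$.

The tail of $\chi_x$ vanishes at zero and has integral zero, which proves the claim about totals.

The functions $\chi_x$ with $x\in e$ have tails with disjoint supports. By (3), the left side of (4) is therefore

$$E_0+\sum_{x\in e}\Big(\xi_x-\sum_l\big(d_lz_{x,l}+2z_{x,l}^2\big)\Big)=E_0-\sum_kT_k.\qquad\square$$

**The tree.** Let $H=O(R^3)$ be the total gain of $f_c$, and put

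$$D=H+hN+E/h.$$

This is an integer of size $O(R^3)$. It is positive because $h^2N>3rR^4\ge-E$. The tree has three kinds of parts.

- The *center* $c$ has weight $D$ and gain $-2D$.
- The pieces described by $f_c$ are leaves, each requiring $c$.
- Each tuple $e$ has a *leg*. It starts with a vertex $a_e$ of weight $h$ and gain $-h$, followed by the pieces of $f_e$ in order of increasing slope. Each piece requires the previous vertex of the leg. The first piece also requires $c$.

There are $O(N)$ legs, each with $O(1)$ vertices and weight $O(R)$. All slopes lie in $[1,44r]$, so the profits $p_v=q_v+2w_v$ satisfy $0\le p_v\le3w_v$. The tree thus has $O(N)$ vertices, and

$$P,\,W=O(N^{3/2}). \tag{5}$$

The construction takes time polynomial in $N$. The data of the center, of the leaves described by $f_c$, and of the leg of a given tuple do not depend on which other tuples belong to $\mathcal E$.

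### 3.3 Cost of a feasible sequence

For a feasible sequence $\pi$, let $S(\pi)$ be the set of tuples $e$ such that $a_e$ comes before $c$.

**Proposition 3.** *There is a number $Z^*$, computable in polynomial time, such that every feasible sequence satisfies*

$$Z(\pi)\ge Z^*+\operatorname{def}(S(\pi))/16.$$

*If an exact cover exists, then $\mathrm{OPT}=Z^*$.*

*Proof.* Fix $S\subseteq\mathcal E$ and put $s=|S|$. We first find a cheapest sequence $\pi_S$ with $S(\pi_S)=S$.

Only vertices $a_e$ can come before $c$, and they all have the same data. The vertices after $c$ form disjoint paths. Each piece of $f_c$, and each piece of a leg in $S$, is a layer of its path and has positive gain-to-weight ratio. We call these pieces *free*. A leg outside $S$ is a single layer of ratio zero, since its nonempty proper prefixes have negative gain. By Lemma 2, we may let $\pi_S$ list the vertices $a_e$ with $e\in S$, then $c$, then the free pieces by slope, and then the remaining legs one at a time.

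The terms $\frac12q_vw_v$ from (2), summed over all pieces, do not depend on $S$. Leaving them out, the contributions to the cost of $\pi_S$ are as follows.

- The first $s$ vertices contribute $-h^2s(s+1)/2$.
- The center contributes $-2D(sh+D)$.
- The free pieces contribute $(sh+H)(sh+D)+\frac12\|f_c+\sum_{e\in S}f_e\|^2$.
- A leg $e\notin S$ has total gain zero and contributes $\frac12\|f_e\|^2$, wherever it starts.

Up to a term independent of $S$, their sum is

$$\frac{h^2s(s-1)}2-h(D-H)s+\frac12\Big\|f_c+\sum_{e\in S}f_e\Big\|^2-\frac12\sum_{e\in S}\|f_e\|^2. \tag{6}$$

Now $f_c+\sum_{e\in S}f_e=f^*+\Delta$, where

$$\Delta=(s-N)f_0+\sum_x(\nu_x-1)\chi_x.$$

By (4), the last two terms of (6) equal $\frac12\|\Delta\|^2+sE$ plus a constant. Since $h(D-H)=h^2N+E$, we obtain

$$Z(\pi_S)=Z^*+\frac{h^2}2(s-N)(s-N-1)+\frac12\|\Delta\|^2 \tag{7}$$

for a constant $Z^*$, which can be computed by taking $S=\emptyset$. The middle term is nonnegative because $s-N$ is an integer. For an exact cover we have $s=N$ and $\Delta=0$, so the cost is $Z^*$.

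It remains to bound $\|\Delta\|^2$. If $\nu_x\ne1$, the tail of $\Delta$ jumps by more than $R$ at $\beta_x$. Distinct fractions with denominators at most $R$ differ by at least $1/R^2$, so every other slope in the construction is at least that far from $\beta_x$. Hence $|\bar\Delta|\ge R/2$ on one of the two intervals of length $1/(2R^2)$ adjacent to $\beta_x$. These intervals do not overlap for different $x$, and each contributes at least $1/8$ to $\|\Delta\|^2$. The claim follows from (7). $\square$

### 3.4 From formulas to unit trees

**Lemma 4.** *Fix $b\ge3$. A 3-CNF formula with $m\ge20b$ clauses, each variable occurring in at most $b$ of them, can be converted in polynomial time into an exact cover instance with $r=2b$ and $m\le N\le4m$. If the formula is satisfiable, there is an exact cover. If every assignment violates at least $u$ clauses, every subfamily has defect at least $u/b$.*

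*Proof.* Greedily color the edges of the variable-clause incidence graph with colors $1,\dots,2b-1$, so that adjacent edges receive different colors. For $k=1,\dots,2b$, class $U_k$ has one element $(y,k)$ for each node $y$.

A *state* of $y$ assigns bits to its incident edges. For a variable, the bits must be equal. For a clause, they must be values of its variables that satisfy it. Each node has at most seven states, and each state gives a tuple. In class $k$, this tuple contains $(y',k)$ if $y$ has an edge $yy'$ of color $k$ with bit 1. Otherwise it contains $(y,k)$.

No edge has color $2b$, so $(y,2b)$ is covered exactly once if and only if exactly one state of $y$ is selected. Suppose this holds at both ends of an edge $yy'$ of color $k$. Then $(y,k)$ and $(y',k)$ are covered exactly once if and only if the two states agree on that edge. A satisfying assignment therefore gives an exact cover.

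Conversely, given $S$, assign each variable according to its selected state when that state is unique, and arbitrarily otherwise. A clause can be violated only if some element $(y,k)$ is not covered exactly once, where $y$ is the clause or one of its variables. Each such element accounts for at most $b$ clauses. $\square$

**Lemma 5.** *A tree with $0\le p_v\le3w_v$ can be converted into a unit tree with $3W$ vertices and optimum $3\,\mathrm{OPT}-\sum_v\binom{p_v}2$.*

*Proof.* Replace $v$ by a path of $3w_v$ unit-weight vertices, each requiring the previous one. The last $p_v$ have profit 1 and the others have profit 0. For each arc $(i,j)$, the first vertex of the path of $i$ requires the last vertex of the path of $j$.

Each path is a block. By Lemma 1, it can be gathered at the position of one of its own vertices without increasing the cost. This preserves feasibility and does not split a path gathered earlier. Thus some optimal sequence keeps every path contiguous. Such sequences correspond to the feasible sequences $\pi$ of the original tree, and cost $3Z(\pi)-\sum_v\binom{p_v}2$. $\square$

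Combining Lemma 4, Proposition 3, bound (5) and Lemma 5 gives the reduction.

**Theorem 1.** *Fix $b\ge3$. Given a 3-CNF formula with $m\ge20b$ clauses, each variable occurring in at most $b$ of them, one can compute in polynomial time a unit tree with $O(m^{3/2})$ vertices and a number $Z_0$ such that:*

1. *if the formula is satisfiable, then $\mathrm{OPT}=Z_0$;*
2. *if every assignment violates at least $u$ clauses, then $\mathrm{OPT}\ge Z_0+u/(16b)$.*

We use the quasi-linear PCP theorem [5, 10], followed by the occurrence reduction of [18]. Together they give constants $b\ge3$ and $\gamma>0$ and a polynomial-time map with the following properties. A 3-CNF formula with $m_0$ clauses is sent to one with $m\le m_0(\log m_0)^{O(1)}$ clauses, each variable occurring in at most $b$ of them. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma m$ clauses of the output.

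**Theorem 2.** *Assume SH and let $0<\delta<1/2$. On unit directed trees, the Sequencing Problem has neither an exact algorithm running in time $2^{O(n^{2/3-\delta})}$ nor a $(1+\varepsilon)$-approximation scheme running in time $n^{O(\varepsilon^{-1/2+\delta})}$.*

*Proof.* Apply the map above and then Theorem 1, so that $n=O(m^{3/2})$. The exact algorithm would decide satisfiability in time $2^{O(m^{1-3\delta/2})}$, plus a polynomial in $m_0$.

For the scheme, take $\varepsilon=\gamma m/(32bn^2)=\Omega(m^{-2})$. Since $\mathrm{OPT}\le n^2$, a satisfiable formula leads to a sequence of cost at most $Z_0+\gamma m/(32b)$. For an unsatisfiable formula, every sequence costs at least $Z_0+\gamma m/(16b)$. The scheme distinguishes the two cases in time $2^{O(m^{1-2\delta}\log m)}$.

As $m\le m_0(\log m_0)^{O(1)}$, both bounds contradict SH. $\square$

## 4 Cluster-based algorithms for forests and bounded treewidth

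We now show that both exponents are attained. The underlying undirected graph has treewidth at most a fixed $t$, with $t=1$ for forests, and constants may depend on $t$. Profits are nonnegative, and we write $\mu(S)=P(S)+W(S)$.

### 4.1 Clusters and profiles

**Definition 2.** A *cluster* is a pair $(I,\partial)$ of disjoint vertex sets, its *interior* and *boundary*, such that all neighbors of $I$ lie in $I\cup\partial$. A *sequence of the cluster* is an ordering of $I\cup\partial$ respecting the arcs inside this set.

All our clusters have $|\partial|\le4(t+1)$. The boundary vertices cut a sequence $\sigma$ of the cluster into possibly empty *stretches* $\sigma_0,\dots,\sigma_{|\partial|}$ of interior vertices.

**Definition 3.** The $k$-th *profile* of $\sigma$ is the function

$$g_{\sigma,k}(\theta)=\min_Q\big\{\theta W(Q)+(1-\theta)P(I\setminus Q)\big\},\qquad\theta\in[0,1],$$

where $Q$ consists of $\sigma_0,\dots,\sigma_{k-1}$ and a prefix of $\sigma_k$.

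**Definition 4.** A family $\mathcal R$ of sequences of a cluster is *$\eta$-representative* if the following holds. For every feasible sequence $\pi$ of $V$, some feasible $\pi'$ agrees with $\pi$ on the order of $V\setminus I$, induces a member of $\mathcal R$ on $I\cup\partial$, and satisfies $Z(\pi')\le Z(\pi)+\eta$.

The next lemma shows that a sequence of a cluster matters only through its cost, its boundary order and its profiles.

**Lemma 6.** *Let a feasible sequence $\pi$ induce $\sigma$ on a cluster. Let $\sigma'$ be a sequence of the cluster with the same boundary order, with $Z(\sigma')\le Z(\sigma)$, and with $g_{\sigma',k}\le g_{\sigma,k}+\rho$ for all $k$, where $\rho\ge0$. Then some feasible $\pi'$ induces $\sigma'$, agrees with $\pi$ on $V\setminus I$, and satisfies $Z(\pi')\le Z(\pi)+\rho\,\mu(V)$.*

*Proof.* Let $Y=V\setminus(I\cup\partial)$. The cost of $\pi$ is the sum of $Z(\sigma)$, the cross cost of $Y$ and $I$, and terms depending only on the order of $V\setminus I$.

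The boundary also cuts the order of $Y$ into stretches. Let $B$ be a layer of the $k$-th one, and put $\theta_B=P(B)/\mu(B)<1$. By Lemma 1, the cross cost of $B$ and $I$ in $\pi$ is at least $\mu(B)g_{\sigma,k}(\theta_B)$.

Insert $B$ into the $k$-th stretch of $\sigma'$, immediately after a set $Q$ attaining $g_{\sigma',k}(\theta_B)$. By Observation 1, these insertions can be made in the original order of the layers. The result is feasible because no arc joins $Y$ and $I$. The cross cost of $B$ and $I$ is now $\mu(B)g_{\sigma',k}(\theta_B)$. Summing over all $B$ proves the bound. $\square$

To *prune* a family with tolerance $\rho$, scan it by nondecreasing cost. Discard a sequence if one already kept has the same boundary order and all its profiles within $\rho$ in the maximum norm. This takes polynomial time per pair of sequences. By Lemma 6, it increases the error of a representative family by at most $\rho\,\mu(V)$.

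We use the following theorem of Bronshtein [6]. For $0<\alpha\le1$, the concave 1-Lipschitz functions from $[0,1]$ to $[0,1]$ can be covered by $2^{O(\alpha^{-1/2})}$ balls of radius $\alpha$ in the maximum norm.

**Lemma 7.** *For integer data, pruning with $\rho=0$ leaves $2^{O((PW)^{1/3})}$ sequences. For rational data and $0<\alpha\le1$, pruning with $\rho=\alpha\mu(I)$ leaves $2^{O(\alpha^{-1/2})}$ sequences.*

*Proof.* There are $O(1)$ boundary orders and $O(1)$ stretches. The profiles are determined by the sets of vectors $(W(B),P(B))$ of the layers in each stretch. Within a stretch these vectors are distinct, and at most one has profit zero. That vector accounts for at most $W+1$ possibilities.

The others form a set of positive integer vectors whose sum is at most $(W,P)$ coordinatewise. For any $x,y>0$, the number of such sets is at most

$$e^{xW+yP}\prod_{i,j\ge1}\big(1+e^{-xi-yj}\big)\le\exp\Big(xW+yP+\frac1{xy}\Big).$$

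Choosing $xW=yP=(PW)^{1/3}$ gives $\exp(3(PW)^{1/3})$ and proves the first claim.

For the second, we may assume $I\ne\emptyset$. Each $g_{\sigma,k}/\mu(I)$ belongs to Bronshtein's class. Cover the class by balls of radius $\alpha/2$. Two retained sequences with the same boundary order cannot have all their normalized profiles in the same balls. $\square$

### 4.2 Bottom-up phase

Given a nonnegative measure on the vertices of a graph of treewidth at most $t$, one can delete at most $t+1$ vertices so that each component has at most half of the measure [20]. Such a set can be found by enumeration. Repeatedly joining the two lightest groups of components leaves at most three groups, each still with at most half of the measure.

To split a cluster $(I,\partial)$, apply this fact twice to the graph induced by $I\cup\partial$. The first application uses a chosen measure on $I$, and the second uses the counting measure on $\partial$. Let $X$ be the union of the two separators. Intersecting the groups partitions $(I\cup\partial)\setminus X$ into at most nine sets $V_j$ with no arcs between them. The *children* are the clusters

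$$I_j=V_j\cap I,\qquad\partial_j=(V_j\cap\partial)\cup X.$$

Each $I_j$ has at most half the measure of $I$, and $|\partial_j|\le|\partial|/2+2(t+1)\le4(t+1)$.

**Lemma 8.** *Given $\eta_j$-representative families $\mathcal R_j$ for the children, a $(\sum_j\eta_j)$-representative family for the parent can be built in time $\prod_j|\mathcal R_j|$ times a polynomial.*

*Proof.* Enumerate a member of each $\mathcal R_j$, an order of $\partial\cup X$, and the positions of these $O(1)$ vertices relative to the chosen order of each $I_j$. The vertices of $\partial\cup X$ define gaps, and each $I_j$ contributes a sequence to each gap. Merge these sequences greedily within each gap. Keep the result if it respects the arcs.

Given a feasible $\pi$, apply Definition 4 to the children in turn. A later replacement does not change the order induced on an earlier child. We obtain a feasible sequence of cost at most $Z(\pi)+\sum_j\eta_j$ that induces a member of every $\mathcal R_j$.

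Its restriction $\sigma$ to the parent determines one of the enumerated choices. The corresponding result $\sigma'$ differs from $\sigma$ only in the interleaving within each gap, so it respects the arcs. By Lemma 2, $Z(\sigma')\le Z(\sigma)$ and $g_{\sigma',k}(\theta)\le g_{\sigma,k}(\theta)$ for $\theta<1$. The latter extends to $\theta=1$ by continuity. Lemma 6 with $\rho=0$ completes the proof. $\square$

### 4.3 Complexity of the exact algorithm

**Theorem 3.** *On graphs of fixed treewidth, the Sequencing Problem can be solved in time $2^{O((PW)^{1/3})}$. On unit instances this is $2^{O(n^{2/3})}$.*

*Proof.* Start from $(V,\emptyset)$ and split with the counting measure until all interiors are empty. There are $O(\log n)$ levels, each with $O(n)$ clusters. At a leaf, store all its sequences. At every other cluster, apply Lemma 8 and prune with $\rho=0$.

All families are 0-representative, so the root family contains an optimal sequence. Lemma 7 bounds their sizes. Polynomial factors are absorbed because $n\le W$ and $P\ge1$. $\square$

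### 4.4 Complexity of the approximation scheme

Let $0<\varepsilon\le1/2$. To prevent errors from accumulating over $\log n$ levels, we stop splitting at light clusters and treat those directly.

**Lemma 9.** *Suppose the data are scaled so that $P=W=1$, and let $\mu(I)\le\varepsilon$. A $3\varepsilon\mu(I)$-representative family for $(I,\partial)$ can be built in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial.*

*Proof.* A *scenario* is a linear order on $\partial$ together with $O(\varepsilon^{-1/2})$ additional *slots*. Each slot carries two multiples $x,y$ of $\varepsilon$ in $[0,1]$. There are $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ scenarios.

An assignment of $I$ to the slots is *valid* if no vertex of the cluster is placed strictly earlier than a vertex it requires. Assigning $v$ to a slot costs $p_vx+w_vy$. The constraints lie on arcs and the costs on vertices. A cheapest valid assignment, if there is one, can therefore be found by dynamic programming on a tree decomposition, in time polynomial in the input size and the number of slots. Replace each slot by its vertices in a feasible order, and store the resulting sequence. Do this for every scenario.

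To prove representativeness, fix a feasible $\pi$, and let $\tau$ be its restriction to $V\setminus I$. Put

$$G_k(\theta)=\min_Q\{\theta W(Q)+(1-\theta)P(\tau\setminus Q)\},$$

where $Q$ ranges over the prefixes of $\tau$ containing exactly $k$ boundary vertices. This function is concave, with derivative in $[-1,1]$.

Divide $[0,1]$ into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon$, inside each of which the derivative varies by at most $\sqrt\varepsilon$. For each interval, select a prefix whose line agrees with $G_k$ on a subinterval of positive length. The minimum over the selected prefixes is at most $G_k+\varepsilon$ everywhere.

Use the selected prefixes, for all $k$, as slots with $x=W(Q)$ and $y=P(\tau\setminus Q)$. Let $\sigma$ be the sequence that $\pi$ induces on the cluster. Assign each layer $B$ of $\sigma_k$ to a prefix selected for $G_k$ that is best for $\theta_B=P(B)/\mu(B)$. By Observation 1, this assignment is valid. By Lemma 1, its cost exceeds the cross cost of $I$ and $V\setminus I$ in $\pi$ by at most $\varepsilon\mu(I)$.

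Rounding $x$ and $y$ down to multiples of $\varepsilon$ gives a scenario. It lowers the cost of any assignment by an amount between 0 and $\varepsilon\mu(I)$. Take the assignment computed for this scenario, and insert its vertices into $\tau$ at the corresponding prefixes. The resulting sequence is feasible and induces the stored sequence. Its cross cost exceeds that of $\pi$ by at most $2\varepsilon\mu(I)$. Finally, the terms of (1) internal to $I$ are nonnegative and total at most $P(I)W(I)\le\varepsilon\mu(I)$. $\square$

**Theorem 4.** *On graphs of fixed treewidth with nonnegative profits, a feasible sequence of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Compute the closure layers, using [11] on forests or [12] in general. By Proposition 1, it suffices to approximate each layer separately, since the cross costs between layers are fixed and nonnegative. A layer of profit zero can be listed in any feasible order.

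Consider a single layer of positive profit, scaled so that $P=W=1$. Every closed set $Q$ then has $P(Q)\le W(Q)$. Thus $C_v$ is at least the profit of the prefix ending at $v$, which gives $\mathrm{OPT}\ge1/2$.

Split from $(V,\emptyset)$ using the measure $\mu$, and stop when $\mu(I)\le\varepsilon$. At most $\ell=\lceil\log_2(2/\varepsilon)\rceil$ levels are split. Use Lemma 9 at the leaves. At every other cluster, apply Lemma 8 and prune with tolerance $\varepsilon\mu(I)/\ell$. By Lemma 7, each pruned family has size $2^{O(\sqrt{\ell/\varepsilon})}$, so the running time is as claimed.

The leaves have disjoint interiors and $\mu(V)=2$, so their errors sum to at most $6\varepsilon$. The interiors on each level are also disjoint, so pruning adds at most $4\varepsilon/\ell$ per level. The best sequence at the root costs at most $\mathrm{OPT}+10\varepsilon\le(1+20\varepsilon)\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/20$ proves the theorem. $\square$

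## 5 A comparison with the clusters of `RaC`

`RaC` summarizes a cluster by at most four piecewise linear functions of linear size, computed without looking at the exterior. For sequencing, we can prune the family of all sequences of a cluster, using only the cluster and the totals $P,W$. By Lemma 7, this gives a 0-representative family of size $2^{O((PW)^{1/3})}$. After scaling to $P=W=1$ and taking $\alpha=\varepsilon/4$, it gives a family of size $2^{O(\varepsilon^{-1/2})}$ that is $\varepsilon PW$-representative in the original units.

The following result shows, without SH, that both sizes are necessary in the worst case.

**Theorem 5.** *For every $k\ge10$ there are $2^k$ directed trees with common totals $P,W=O(k^{3/2})$ and a common cluster with one boundary vertex, with the following property. Every family of sequences of the cluster that is $(k/64)$-representative in all these trees has at least $2^{k/6}$ members.*

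*Proof.* Use Section 3.2 with $r=2$ and $N=2k$. The classes are $\{x_j,x'_j:j\le k\}$ and $\{y_j,y'_j:j\le k\}$. For $\omega\in\{0,1\}^k$, form an instance with three tuples for each $j$. Two of them are always $\{x_j,y_j\}$ and $\{x_j,y'_j\}$. The third is $\{x'_j,y'_j\}$ if $\omega_j=0$, and $\{x'_j,y_j\}$ otherwise.

Every such instance has an exact cover. By Proposition 2, the resulting trees have the same totals. The common cluster has boundary $\{c\}$, and its interior consists of the legs of the $2k$ common tuples.

For a sequence $\sigma$ of this cluster, put $\zeta_j(\sigma)=0$ if $a_{\{x_j,y_j\}}$ comes before $c$, and $\zeta_j(\sigma)=1$ otherwise. Suppose that $\sigma$ extends to a feasible sequence $\pi$ of cost at most $\mathrm{OPT}+k/64$ in the tree of $\omega$. By Proposition 3, $S(\pi)$ has defect at most $k/4$. Whenever the four elements with index $j$ are each covered exactly once, we have $\zeta_j(\sigma)=\omega_j$. Hence $\zeta(\sigma)$ and $\omega$ differ in at most $k/4$ positions.

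The Hamming balls of radius $k/4$ around the vectors $\zeta(\sigma)$ must therefore cover $\{0,1\}^k$. Each has at most $2^{0.82k}$ points, so at least $2^{k/6}$ balls are needed. $\square$

In these trees $k=\Omega((PW)^{1/3})$. The permitted error equals $\varepsilon PW$ for some $\varepsilon=\Omega(k^{-2})$, so also $k=\Omega(\varepsilon^{-1/2})$. Theorem 5 restricts methods that store sequences of a cluster independently of its exterior. Theorem 2 applies to all algorithms, but assumes SH.

## 6 Conclusion

On rooted trees, closure layers and optimal sequences can be computed within the same time bound. The result of [11] extends the first computation to arbitrarily oriented forests. Under SH, the second has optimal exponent $2/3$ in $n$ for exact solution of unit instances, and $1/2$ in $1/\varepsilon$ for approximation. These exponents stay the same for every fixed treewidth $t\ge1$.

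Three questions remain. Our approximation scheme has a factor $\log(1/\varepsilon)$ in the exponent that is absent from the size of the best representative families, and it may be removable. We have not determined the dependence on the treewidth when it grows with $n$. Finally, our hard trees have many leaves, so the reduction says nothing about trees with a bounded number of leaves.
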